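\documentclass[oneside,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multiple testing with discrete data: worst-case FDR of the Benjamini-Hochberg-Heyse procedure and of its adaptive version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the false discovery rate (FDR) of the Benjamini-Hochberg-Heyse (BHH) procedure for independent exact tests whose p-values have discrete and heterogeneous null distributions. The known general bounds exceed the nominal level $\alpha$ by a constant factor, and such a factor is unavoidable for compound p-values. We prove that it is absent for exact tests. If p-values above a fixed $\lambda<1$ are not rejected, then the supremum of the FDR over all numbers of tests, all supports and all alternatives is $\alpha+\alpha^2/12+o(\alpha^2)$ as $\alpha\to0$. So the procedure is conservative up to a second-order term, whose sharp constant is already approached under the global null. In contrast, the adaptive BHH procedure is not even approximately conservative: for binomial tests its worst-case FDR is at least $1/8$ at every nominal level $\alpha\le0.05$.
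\end{abstract}

\section{Introduction}\label{secIntro}

Count data from sequencing experiments and drug safety studies are often analyzed by many binomial tests or Fisher's exact tests. Each p-value then has its own finite support, and the Benjamini-Hochberg (BH) procedure of \cite{BH1995} may use only a small part of its nominal false discovery rate (FDR) level $\alpha$. Following \cite{Tarone1990} and \cite{Gilbert2005}, \cite{Heyse2011} proposed to recover the lost power by replacing the uniform distribution in the BH procedure with the average of the null distributions. This gives the Benjamini-Hochberg-Heyse (BHH) procedure, which always rejects whatever the BH procedure rejects. \cite{CDH2018} combined it with an estimator of the proportion $\pi_0$ of true null hypotheses. They found the BHH procedure and the resulting adaptive BHH procedure to be conservative in simulations with independent p-values, and left a theoretical justification as an open problem.

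Three kinds of results bear on this problem.
(i) \cite{HG2011} and \cite{Dohler2018} gave small examples in which the FDR is slightly above $\alpha$. The latter pointed out that it was unclear how large the excess can be when there are many hypotheses and some are false.
(ii) \cite{DDR2018} obtained conservative procedures by shrinking Heyse's critical values. For the BHH procedure itself their Theorem 3.1 gives the bound $\alpha/(1-\tau_m)$, where $\tau_m$ is the largest critical value. This is close to $\alpha$ when $\tau_m$ is small, but $\tau_m$ grows with the discreteness of the tests and can be of order one however small $\alpha$ is.
(iii) The BHH procedure is the BH procedure applied to compound p-values in the sense of \cite{Armstrong2022}. For independent compound p-values, \cite{BS2025} proved the upper bound $1.93\alpha$ and constructed an example with FDR $7\alpha/6$. Under the global null they placed the worst case between $\alpha+\alpha^2/4$ and $\alpha+2\alpha^2$.

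These results suggest that false null hypotheses can inflate the FDR of the BHH procedure by a constant factor. In this article we show that they cannot, and we determine the worst case to second order. The only restriction is that p-values above a fixed $\lambda<1$, say $1/2$, are not rejected. The worst-case FDR is then
\[
\alpha+\frac{\alpha^2}{12}+o(\alpha^2),
\]
uniformly in the number of tests, the supports and the alternatives. The reason is a property of exact tests that compound validity ignores: the null distribution function of a p-value equals the identity on its support. We need this property for the \emph{false} null hypotheses as well as the true ones. We also show that the second half of the problem has a negative answer, since the adaptive BHH procedure can exceed its level by an arbitrarily large factor.

Section~\ref{secBHH} states the result for the BHH procedure and explains its mechanism. Section~\ref{secAdaptive} treats the adaptive procedure, and Section~\ref{secDisc} contains a discussion. The proofs are in the appendices.

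\section{Worst-case FDR of the BHH procedure}\label{secBHH}

Consider $m$ null hypotheses with p-values $P_1,\ldots,P_m$. Write $I_0$ for the index set of the true ones and $I_1$ for that of the false ones. Test $i$ comes with a known finite set $S_i\subset(0,1]$ that contains $1$. For $t\in[0,1]$ put
\[
F_i(t)=\max\{c\in S_i\cup\{0\}:c\le t\},\qquad Q(t)=\sum_{i=1}^mF_i(t).
\]
Our assumptions are:
\begin{itemize}
\item[A0)] For every $i$, the p-value $P_i$ takes its values in $S_i$.
\item[A1)] For $i\in I_0$, the cumulative distribution function (CDF) of $P_i$ is $F_i$.
\item[A2)] The $P_i$, $i\in I_0$, are mutually independent and independent of $(P_i)_{i\in I_1}$.
\end{itemize}
We refer to A0) and A1) as \emph{exactness}. They hold for the usual one-sided and two-sided p-values of the binomial test and Fisher's exact test of equality of two parameters, given the total counts, and they are the assumptions of \cite{CDH2018}. The joint distribution of the alternative p-values is arbitrary.

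Let $P_{(1)}\le\cdots\le P_{(m)}$ be the ordered p-values. The \emph{BHH procedure with cap $\lambda$} rejects the hypotheses with the $R$ smallest p-values, where
\begin{equation}\label{eqBHH}
R=\max\{k:P_{(k)}\le\lambda\ \text{ and }\ Q(P_{(k)})\le\alpha k\},\qquad\max\varnothing=0.
\end{equation}
Its FDR is $\EE(V/\max\{R,1\})$, where $V$ is the number of rejected true null hypotheses.

The original procedure has $\lambda=1$. A cap $\lambda<1$ changes nothing when $Q(\lambda)>\alpha m$. For $\lambda=1/2$ this holds as soon as a fraction greater than $4\alpha$ of the tests have a support point in $[1/4,1/2]$. \cite{CDH2018} define the procedure by a recursion, which agrees with the uncapped rule \eqref{eqBHH} unless the latter rejects all $m$ hypotheses; see Appendix~\ref{appForms}.

\subsection{Inflation by a constant factor without exactness}

Rule \eqref{eqBHH} makes sense for any null CDFs $F_i$. The following variant of the example of \cite{BS2025} shows that neither the cap nor the validity of the p-values prevents a first-order loss.

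\begin{proposition}\label{propInexact}
Fix $\lambda\in(0,1)$. Keep A2), and keep A0) and A1) for $i\in I_0$, but require of the null CDFs of the tests in $I_1$ only that $F_i(t)\le t$. Then the worst-case FDR of \eqref{eqBHH} is at least $(1+\lambda/6)\alpha+O(\alpha^2)$ as $\alpha\to0$.
\end{proposition}

\subsection{Sharp second-order bound for exact tests}

Let $\Psi_\lambda(\alpha)$ be the supremum of the FDR of \eqref{eqBHH} over all $m$, all supports $S_1,\ldots,S_m$, all $I_0$ and all distributions that satisfy A0)--A2).

\begin{theorem}\label{thmMain}
For each $\lambda\in(0,1)$ there is a finite constant $C_\lambda$ such that, for all $0<\alpha\le6\lambda/7$,
\[
\alpha+\frac{\alpha^2}{12}\ \le\ \Psi_\lambda(\alpha)\ \le\ \alpha+\frac{\alpha^2}{12}+C_\lambda\,\alpha^{2+1/22}.
\]
The lower bound is approached by problems with $m=3$, $I_1=\varnothing$ and $Q(\lambda)>\alpha m$.
\end{theorem}

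Applying the two bounds at level $\alpha-c\alpha^2$ gives the exact price of conservativeness.

\begin{corollary}
Fix $\lambda\in(0,1)$. If $c>1/12$, then for all sufficiently small $\alpha$ the procedure \eqref{eqBHH} run at level $\alpha-c\alpha^2$ has FDR at most $\alpha$ in every problem that satisfies A0)--A2). This is false for every $c<1/12$.
\end{corollary}

The proof of the upper bound compares a gain with a cost, and has three components.
\begin{itemize}
\item The gain arises because, as the threshold grows, the share of $Q$ held by one true null hypothesis $j$ passes to another one $i$. This transfer raises the FDR in proportion to $F_j-F_i$, evaluated at the threshold reached after one extra rejection. By exactness, $F_i$ equals the threshold at each point where it increases. So the gain is at most the distance that the threshold can travel because of one extra rejection.
\item Each p-value that is rejected along the way adds at least its own size to $Q$. This yields a differential inequality, by which the threshold can travel a distance $H\alpha$ only if the number of rejections is exponential in $H$.
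\item Alternative p-values that help the threshold travel use up part of the budget $\alpha k$, and this lowers the FDR. Once this cost is subtracted, only the passage from one to two false rejections matters to order $\alpha^2$. It leads to a quadratic optimization problem whose value is $1/12$.
\end{itemize}

\section{The adaptive BHH procedure}\label{secAdaptive}

The adaptive BHH procedure of \cite{CDH2018} is the BHH procedure at level $\alpha/\hat\pi_0^G$. When $\gamma=\max_i\min S_i$ is less than $1/2$, their estimator is
\begin{equation}\label{eqEst}
\hat\pi_0^G=\frac1{100}\sum_{j=1}^{100}\min\left\{1,\ \frac1{(1-g_j)m}+\frac1m\sum_{i=1}^m\frac{\mathbf 1_{\{P_i>F_i(g_j)\}}}{1-F_i(g_j)}\right\},
\end{equation}
where the guiding values $g_j$ are equally spaced from $(\gamma+1/2)/2$ to $1/2$.

\begin{theorem}\label{thmAdaptive}
Let $\alpha\le0.05$ and $c<1/8$. There are $\lceil1/(4\alpha)\rceil$ independent two-sided binomial tests, with given total counts, for which the adaptive BHH procedure has FDR greater than $c$. If $\hat\pi_0^G$ is replaced by the true $\pi_0$, the same holds with $\lceil1/(8\alpha)\rceil$ tests.
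\end{theorem}

So the failure is not caused by estimation error. The FDR of the BH procedure is at most $\pi_0\alpha$, which leaves room for suitable plug-in estimators; see \cite{MD2023} for the discrete case. The BHH procedure has no such room in general, because the true null hypotheses may hold all of $Q(t)$ at the relevant thresholds even when they are few.

\section{Discussion}\label{secDisc}

We have shown that, for independent exact tests, the BHH procedure exceeds its nominal level by at most $\alpha^2/12+o(\alpha^2)$, and that this is sharp. Many tests, severe discreteness and adversarial alternatives add nothing, to this order, to what happens with three tests under the global null. For the adaptive BHH procedure no bound proportional to $\alpha$ exists.

Theorem~\ref{thmMain} has three limitations. It is an expansion for small $\alpha$: we have not computed $C_\lambda$ or optimized the exponent of the remainder, so it gives no numerical guarantee at $\alpha=0.05$, where its first two terms sum to $0.0502$. It covers the uncapped procedure only when $Q(\lambda)>\alpha m$ for a fixed $\lambda<1$. Finally, it does not cover composite null hypotheses under which $P_i$ is stochastically larger than $F_i$ prescribes.

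\appendix
\numberwithin{equation}{section}
\section*{Appendices}

Appendix~\ref{appProofs} contains the proofs, and Appendix~\ref{appForms} compares the two forms of the BHH procedure.

\section{Proofs}\label{appProofs}

\subsection{Proof of Proposition~\ref{propInexact}}

Let $\alpha<\lambda/2$ and $n=\lfloor3\lambda/(2\alpha)\rfloor-1$. Take two true null hypotheses with $S_1=\{\alpha,\lambda,1\}$ and $S_2=\{\lambda/2,1\}$. Take $n$ false ones whose p-values equal $\lambda$ and whose null distributions put mass $\xi$ on $\lambda$ and $1-\xi$ on $1$. For small $\xi>0$,
\[
Q(\alpha)=\alpha,\qquad\alpha(n+1)<Q(\lambda)=3\lambda/2+n\xi\le\alpha(n+2).
\]
If $P_1=\alpha$ and $P_2=1$, only the first hypothesis is rejected. If $P_1\le\lambda$ and $P_2=\lambda/2$, all are rejected. Hence
$\FDR\ge\alpha(1-\lambda/2)+\lambda^2/(n+2)=(1+\lambda/6)\alpha+O(\alpha^2)$.

\subsection{Proof of the lower bound in Theorem~\ref{thmMain}}\label{appLower}

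We optimize an example of the type given by \cite{HG2011}. For $0<\xi<1/6$, take three true null hypotheses with
\[
S_1=\{\alpha/6,\ (5/6+\xi)\alpha,\ 1\},\qquad S_2=\{5\alpha/6,\ (7/6-\xi)\alpha,\ 1\},\qquad S_3=\{\lambda,1\}.
\]
Then $Q(5\alpha/6)=\alpha$, $Q((7/6-\xi)\alpha)=2\alpha$ and $Q(\lambda)>3\alpha$. The third hypothesis is never rejected. A rejection occurs exactly when one of $P_1,P_2$ takes its smallest value or both take their middle values. So
\[
\FDR=\alpha-\frac{5\alpha^2}{36}+\Big(\frac23+\xi\Big)\Big(\frac13-\xi\Big)\alpha^2\ \longrightarrow\ \alpha+\frac{\alpha^2}{12}\qquad\text{as }\xi\to0.
\]

\subsection{Lemmas for the upper bound in Theorem~\ref{thmMain}}

By A2) we may condition on the alternative p-values, and we treat them as constants. We add a true null hypothesis with index $0$ and $S_0=\{1\}$, which does not affect \eqref{eqBHH}. Set
\[
\eps=\alpha^3,\qquad\Lambda=\frac1{1-\lambda},\qquad s(t)=\#\{i\in I_1:P_i\le t\},\qquad Q_0(t)=\sum_{i\in I_0}F_i(t).
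\]
We will repeatedly use two consequences of the definitions, valid for all $i$: $F_i(t)\le t$, and $F_i(t)\ge P_i$ whenever $P_i\le t$.

We first discard thresholds at which the false discovery proportion is negligible. Call a support point $\theta\le\lambda$ \emph{terminal} if, with $y=Q(\theta)/\alpha$,
\begin{equation}\label{eqTerminal}
Q_0(\theta)\le\eps y,\qquad s(\theta)\le y,\qquad\#\{i:F_i(\theta)>\theta-2\alpha\}\le\eps y.
\end{equation}

\begin{lemma}\label{lmTerminal}
Lowering the cap to just below the smallest terminal point decreases the FDR by at most $4\eps$.
\end{lemma}

\begin{proof}
Let $\theta$ be that point and $T$ the largest rejected p-value, with $T=0$ if $R=0$. If $T<\theta$, the lower cap gives the same rejections. Suppose $T\ge\theta$, so that $R\ge Q(T)/\alpha\ge y$. Let $N$ be the number of null p-values in $[0,\theta]$ and $n$ the number of all p-values in $(\theta,T]$. All but at most $\eps y$ of the latter have $F_i(T)-F_i(\theta)\ge2\alpha$. Therefore
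\[
y+2(n-\eps y)\le Q(T)/\alpha\le R=s(\theta)+N+n\le y+N+n.
\]
So $n\le N+2\eps y$ and $V/R\le(N+n)/y\le2N/y+2\eps$. Since $\EE N=Q_0(\theta)\le\eps y$, the event $\{T\ge\theta\}$ contributes at most $4\eps$ to the FDR.
\end{proof}

From now on the cap has been lowered in this way if necessary. Thus the set $\mathcal A$ of support points not exceeding the cap contains no terminal point, and $\mathcal A\subset(0,\lambda]$.

Next we index the thresholds by the number of false rejections, as in \cite{BS2025}. For integers $k,v\ge0$ define
\[
\tau_k=\max\{t\in\mathcal A\cup\{0\}:Q(t)\le\alpha k\},\qquad k_v=\max\{k:s(\tau_k)+v\ge k\},\qquad\theta_v=\tau_{k_v}.
\]
By maximality $k_v=s(\theta_v)+v$, and $k_v$ is strictly increasing. Let $t_v$ be the smallest point of $\mathcal A$ above $\theta_v$, with $t_v=1$ if there is none. For $v\ge1$ and $i\in I_0$ put
\[
F_{iv}=F_i(\theta_v),\qquad q_v=Q_0(\theta_v),\qquad d_v=1-\frac{q_v}{\alpha k_v}\in[0,1].
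\]
Thus $d_v$ is the fraction of the budget $\alpha k_v$ that the true null hypotheses do not use.

For $E\subset I_0$ and integers $r\ge0$, let
\[
N_v^E=\#\{i\in I_0\setminus E:P_i\le\theta_v\},\qquad J_r^E=\max\{v:N_v^E+r\ge v\}.
\]
We write the superscript as $i$ or $ij$, and omit it when $E$ is empty. By maximality $N_v^E=v-r$ at $v=J_r^E$, and $J_r^E$ is strictly increasing in $r$. If at least $k$ p-values lie in $[0,\tau_k]$ and exactly $v$ of them are null, then $k\le k_v$ and $N_v\ge v$. It follows that $R=k_J$ and $V=J$, where $J=J_0$.

When $P_i\le\theta_v$, we have $J=v$ if and only if $J_1^i=v$, and similarly for two indices. This gives the usual leave-one-out identity (see, e.g., \citealp{FZ2006}) and its analogue for pairs:
\begin{equation}\label{eqLoo}
v\,\PP(J=v)=\sum_iF_{iv}\PP(J_1^i=v),\qquad v(v-1)\PP(J=v)=\sum_{i\ne j}F_{iv}F_{jv}\PP(J_2^{ij}=v).
\end{equation}
Here and below, sums over $i$ and $j$ run over $I_0$ unless stated otherwise.

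For integers $1\le K<L$, let $p_{ij}(K,L)=\PP(J_1^{ij}=K,J_2^{ij}=L)$, and define $p_j(K,L)$ and $p(K,L)$ likewise. Deleting index $i$ has the same effect as the event $\{P_i>\lambda\}$, which has probability at least $1/\Lambda$. Hence
\begin{equation}\label{eqDelete}
p_{ij}(K,L)\le\Lambda\,p_j(K,L)\le\Lambda^2p(K,L).
\end{equation}

Let $\hat q_v=q_v+\eps$. Define weights $w_{iv}=F_{iv}/\hat q_v$ for $i\ne0$ and $w_{0v}=\eps/\hat q_v$, which sum to one. For $v\ge2$ let $\Delta_{iv}=(F_{iv}-F_{i,v-1})/\hat q_v$ and $\rho_v=\sum_i\Delta_{iv}=1-\hat q_{v-1}/\hat q_v$. The \emph{gain} and the \emph{cost} are the finite sums $G=\sum_{K<L}G(K,L)$ and $\mathcal C=\sum_{v\ge1}c_v$, where
\[
G(K,L)=\sum_{v=K+1}^L\sum_{i\ne j}\Delta_{iv}w_{j,v-1}(F_{jL}-F_{iL})\,p_{ij}(K,L),\qquad c_v=d_v\sum_iw_{iv}\PP(J_1^i=v).
\]
By \eqref{eqLoo},
\begin{equation}\label{eqCost}
c_v\ge d_v\,v\,\PP(J=v)/\hat q_v,\qquad\text{and also}\qquad c_1\ge d_1\PP(J_1=1),
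\end{equation}
the latter because $J_1=1$ forces $J_1^i=1$ for every $i$.

\begin{lemma}\label{lmIdentity}
$\FDR/\alpha\le(1+\alpha^2)(1+G)-\mathcal C$.
\end{lemma}

\begin{proof}
By \eqref{eqLoo}, $\FDR=\sum_{v\ge1}\sum_iF_{iv}\PP(J_1^i=v)/k_v$. Since $F_{iv}/(\alpha k_v)\le w_{iv}(1-d_v+\alpha^2)$, it suffices to show that $\sum_i\EE w_{i,J_1^i}=1+G$. We have $w_{iv}-w_{i,v-1}=\Delta_{iv}-\rho_vw_{i,v-1}$, so summation by parts gives
\[
\sum_i\EE w_{i,J_1^i}=1+\sum_{v\ge2}\sum_{i\ne j}\Delta_{iv}w_{j,v-1}\big[\PP(J_1^i\ge v)-\PP(J_1^j\ge v)\big].
\]
Condition on all p-values other than $P_i$ and $P_j$, and let $(K,L)=(J_1^{ij},J_2^{ij})$. Then $J_1^i=L$ if $P_j\le\theta_L$, and $J_1^i=K$ otherwise. The same holds with $i$ and $j$ exchanged. So the conditional value of the bracket is $(F_{jL}-F_{iL})\mathbf 1_{\{K<v\le L\}}$.
\end{proof}

The next lemma is the central estimate. Call $K<L$ \emph{linked} if some realization of the null p-values has $J_1=K$ and $N_L\ge L-4$. Deleted p-values can be set to $1$, so $(J_1^E,J_2^E)$ and $(J_1^E,J_4^E)$ are always linked. Put
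\[
h(x)=7+\log\frac{1+x}{\eps},\qquad Y_L(t)=\sum_{i\in I_0\cup I_1}\big(F_i(\theta_L)-t\big)_+.
\]

\begin{lemma}\label{lmTravel}
Let $K<L$ be linked. In a realization that links them, let $n(t)$ be the number of p-values in $(t,\theta_L]$. Then
\begin{equation}\label{eqBudget}
\alpha s(t)\le Q(t)\quad\text{and}\quad Y_L(t)\le\alpha k_L-Q(t)\le\alpha\big(n(t)+3\big)\qquad\text{for }t_K\le t\le\theta_L.
\end{equation}
Further, $\theta_L-t_K\le\alpha h(q_L)$.
\end{lemma}

\begin{proof}
We may assume $t_K\le\theta_L$. For $t\in[t_K,\theta_L]$ let $k=\lceil Q(t)/\alpha\rceil$. Since $Q(t_K)>\alpha k_K$, we have $k>k_K$. Suppose at least $k-1$ p-values lie in $[0,\tau_k]$, exactly $v-1$ of them null. Then $k\le k_v$ and $N_v+1\ge v$, so $v\le J_1=K$ and $k\le k_K$, a contradiction. Every p-value in $[0,t]$ lies in $[0,\tau_k]$, so there are at most $k-2<Q(t)/\alpha-1$ of them. In particular $\alpha s(t)\le Q(t)$.

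At least $s(\theta_L)+L-4=k_L-4$ p-values lie in $[0,\theta_L]$, and hence $n(t)\ge k_L-Q(t)/\alpha-3$. Also $Y_L(t)\le Q(\theta_L)-Q(t)\le\alpha k_L-Q(t)$, because $F_i(t)\le\min\{t,F_i(\theta_L)\}$. This proves \eqref{eqBudget}.

Let $\nu(t)=\#\{i\in I_0\cup I_1:F_i(\theta_L)>t\}$. The function $Y_L$ is continuous and piecewise linear with slope $-\nu(t)$, and $n(t)\le\nu(t)$ by exactness. So \eqref{eqBudget} gives $Y_L-3\alpha\le-\alpha Y_L'$. Thus $e^{t/\alpha}(Y_L(t)-3\alpha)$ is nonincreasing, and
\begin{equation}\label{eqGronwall}
Y_L(t)\le3\alpha+\alpha k_Le^{-(t-t_K)/\alpha}\qquad\text{for }t_K\le t\le\theta_L.
\end{equation}

Let $H=(\theta_L-t_K)/\alpha$. If $H\le7+\log(1/\eps)$ we are done, so assume otherwise. Some $F_i(\theta_L)$ equals $\theta_L$, so $Y_L(\theta_L-4\alpha)\ge4\alpha$, and \eqref{eqGronwall} gives
\begin{equation}\label{eqExp}
k_L\ge e^{H-4}\ge20.
\end{equation}
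By \eqref{eqBudget} at $t=\theta_L$, the number $y=Q(\theta_L)/\alpha$ satisfies $y\ge k_L-3\ge k_L/2$ and $s(\theta_L)\le y$. By \eqref{eqGronwall} and \eqref{eqExp},
\[
\nu(\theta_L-2\alpha)\le Y_L(\theta_L-3\alpha)/\alpha\le3+k_Le^{3-H}\le4k_Le^{4-H}\le\eps y.
\]
So $\theta_L$ satisfies the last two conditions in \eqref{eqTerminal}. As it is not terminal, $q_L>\eps y\ge\eps k_L/2$. Now \eqref{eqExp} gives $H\le4+\log(2q_L/\eps)\le h(q_L)$.
\end{proof}

\begin{lemma}\label{lmAnti}
If $|E|\le2$ and $q_a>0$, then $\PP(J_1^E<a\le J_4^E)\le3\Lambda^{5/2}q_a^{-1/2}$.
\end{lemma}

\begin{proof}
As in \eqref{eqDelete}, we may take $E$ empty at the price of a factor $\Lambda^2$. The event then says that $M=\max_{v\ge a}(N_v-v)$ lies in $\{-4,-3,-2\}$. We use the coin-tossing device of \cite{Kolmogorov1958}.

The disjoint events $\{P_i\le\theta_a\}$ and $\{P_i>\lambda\}$ each have probability at least $F_{ia}/\Lambda$. So $P_i$ can be generated as follows. With probability $2F_{ia}/\Lambda$, a fair coin selects one of the two events and $P_i$ is drawn conditionally on it. Otherwise $P_i$ is drawn from the residual distribution. Let $B$ be the number of coins used. Given which indices use a coin, and given the other p-values, $M$ is a constant plus a $\mathsf{Bin}(B,1/2)$ variable, whose atoms are at most $(B+1)^{-1/2}$. Finally,
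\[
\EE\frac1{B+1}=\int_0^1\EE x^B\,dx\le\int_0^1e^{-(1-x)\EE B}\,dx\le\frac1{\EE B}=\frac{\Lambda}{2q_a},
\]
and Jensen's inequality completes the proof.
\end{proof}

The last lemma is the source of the constant $1/12$.

\begin{lemma}\label{lmTwelve}
$\displaystyle\sum_iF_{i2}\Big(\frac{F_{i1}}{\alpha k_1}-\frac{F_{i2}}{\alpha k_2}\Big)-d_2q_2\le\frac{\alpha}{12}$.
\end{lemma}

\begin{proof}
Write $k=k_1$, $l=k_2$, $r=l-k$, $a_i=F_{i1}/\alpha$, $b_i=F_{i2}/\alpha$, $B=\sum_ib_i$ and $D=l-B\ge0$. We must show that
\[
\mathcal E=\sum_ib_i(la_i-kb_i)-kBD\le kl/12.
\]
Let $\mathcal M=\{i:b_i>a_i\}$ and $\mu=|\mathcal M|$. By exactness, $\max_ia_i\le t_1/\alpha\le b_j$ for all $j\in\mathcal M$. Take any $z$ with $\max_ia_i\le z\le b_j$ for all $j\in\mathcal M$. Put $e_i=b_i-z$ for $i\in\mathcal M$ and $U=\sum_{i\in\mathcal M}e_i$, so that $B\ge\mu z+U$. Since $\sum_ia_i\le k$, we have $\sum_i(la_i-kb_i)\le kD$. Hence
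\begin{equation}\label{eqQuad}
\mathcal E\le\sum_i(b_i-z)(la_i-kb_i)-kD(B-z)\le rzU-k\sum_{i\in\mathcal M}e_i^2-kD(B-z).
\end{equation}
In the second step, an index outside $\mathcal M$ contributes $(a_i-z)ra_i\le0$, and an index in $\mathcal M$ contributes at most $e_i(rz-ke_i)$.

\textbf{Case 1}: $\mu\le1$. Take $z=\max_ib_i$. Then $U=0$ and $B\ge z$, so $\mathcal E\le0$.

\textbf{Case 2}: $\mu\ge2$ and $r\ge2$. Take $z=t_1/\alpha$. There are $r-1$ alternative p-values in $[t_1,\theta_2]$, and each contributes at least $t_1$ to $Q(\theta_2)\le\alpha l$. So $D\ge(r-1)z$. Using $B-z\ge U+(\mu-1)z$ and $r-k(r-1)\le1$ in \eqref{eqQuad},
\[
\mathcal E\le zU-U^2/\mu-(\mu-1)z^2\le(1-3\mu/4)z^2\le0.
\]

\textbf{Case 3}: $\mu\ge2$ and $r=1$. Take $z=\min_{i\in\mathcal M}b_i$. At most $\mu-1$ of the $e_i$ are nonzero, and $z\le(l-U)/\mu$. So \eqref{eqQuad} and maximization over $U$ give
\[
\frac{\mathcal E}{kl}\le\frac1{kl}\Big(\frac{U(l-U)}{\mu}-\frac{kU^2}{\mu-1}\Big)\le\frac{l(\mu-1)}{4k\mu(l\mu-1)}.
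\]
This equals $1/12$ when $k=1$ and $\mu=2$. Otherwise $k\mu\ge3$, and it is at most $1/(4k\mu)\le1/12$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thmMain}}

By enlarging $C_\lambda$, we may assume that $\alpha$ is as small as needed. We write $x\lesssim y$ if $x\le C\{\log(1/\alpha)\}^Cy$ for a constant $C$ that depends only on $\lambda$. Set
\[
\eta=\alpha^{1/21},\qquad Z=\eta^{-2},\qquad\delta=\eta^{13},\qquad u=\alpha h(Z).
\]
Then $u\lesssim\alpha$, and we may assume $u\le\eta/8$. We will show that
\begin{equation}\label{eqGoal}
G\lesssim\alpha\qquad\text{and}\qquad G-\mathcal C-\alpha/12\lesssim\alpha\eta.
\end{equation}
By Lemmas~\ref{lmTerminal} and~\ref{lmIdentity}, this gives $\FDR-\alpha-\alpha^2/12\lesssim\alpha^2\eta$ for the original procedure, which implies the theorem.

Only linked pairs contribute to $G$. If $\Delta_{iv}>0$ and $K<v\le L$, then exactness gives $F_{iL}\ge t_{v-1}\ge t_K$. So, by Lemma~\ref{lmTravel},
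\begin{equation}\label{eqDiff}
F_{jL}-F_{iL}\le(F_{jL}-t_{v-1})_+\le\alpha h(q_L).
\end{equation}
Since $\rho_v\le\log(\hat q_v/\hat q_{v-1})$, we have $\sum_{v:q_v\le x}\rho_v\le h(x)$. With \eqref{eqDelete} this gives
\begin{equation}\label{eqCrude}
G(K,L)\lesssim\alpha\,p(K,L)\qquad\text{if }q_L\le Z.
\end{equation}
We divide the pairs $(K,L)$ into five cases according to $L$.

\medskip
\textbf{Case 1}: $q_L>Z$. Let $x=2^rZ$ with $r\ge0$, and consider the pairs with $x<q_L\le2x$. If there are any, let $a$ be the first index with $q_a>x$. By \eqref{eqDelete}, \eqref{eqDiff} and Lemma~\ref{lmAnti}, they contribute at most
\[
\Lambda^2\alpha h(2x)\sum_{v:q_v\le2x}\rho_v\,\PP\big(J_1<\max\{v,a\}\le J_2\big)\le3\Lambda^{9/2}\alpha\,h(2x)^2x^{-1/2}.
\]
The sum over $r$ is $\lesssim\alpha\eta$.

Together with \eqref{eqCrude}, this proves $G\lesssim\alpha$. If $\mathcal C\ge G$, then \eqref{eqGoal} holds. So we may assume from now on that
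\begin{equation}\label{eqApriori}
\mathcal C\lesssim\alpha.
\end{equation}

\medskip
\textbf{Case 2}: $L\ge3$ and $q_L\le\min\{\eta L,Z\}$. Here
\[
\PP(J_2=L)\le\PP(N_L\ge L-2)\le\frac{q_L^{L-2}}{(L-2)!}\le(3e\eta)^{L-2}.
\]
By \eqref{eqCrude}, the total contribution is $\lesssim\alpha\eta$.

\medskip
\textbf{Case 3}: $\eta L<q_L\le Z$ and $d_L>\delta$. Note that $L\le\eta^{-3}$. We claim that, if $(i,j)$ gives a positive term in some $G(K,L)$, then
\begin{equation}\label{eqTransfer}
\PP(J_2^{ij}=L)\lesssim\eta^{-2}L^2\,\PP(J=L).
\end{equation}
If $\theta_L>\eta/4$, then $F_{jL}>F_{iL}\ge t_K\ge\theta_L-u\ge\eta/8$, and the claim follows from the second identity in \eqref{eqLoo}.

Suppose $\theta_L\le\eta/4$. On $\{J_2=L\}$ exactly $L-2$ null p-values lie in $[0,\theta_L]$. Any two of the remaining indices $i',j'\in I_0$ have $J_2^{i'j'}=L$. The sum of $F_{i'L}F_{j'L}$ over ordered pairs of distinct remaining indices is at least $(q_L-L\theta_L)^2\ge q_L^2/2$. So \eqref{eqLoo} gives $L^2\PP(J=L)\ge q_L^2\PP(J_2=L)/2$. The claim follows from \eqref{eqDelete} and $q_L\ge\eta$.

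By \eqref{eqDiff}, \eqref{eqTransfer} and \eqref{eqCost},
\[
\sum_KG(K,L)\lesssim\alpha\eta^{-2}L\,\hat q_L\,c_L/\delta\lesssim\alpha\eta^{-20}c_L=\eta c_L.
\]
By \eqref{eqApriori}, the total contribution is $\lesssim\alpha\eta$.

\medskip
\textbf{Case 4}: $\eta L<q_L\le Z$ and $d_L\le\delta$. Since $q_L=(1-d_L)\alpha k_L$, we have
\begin{equation}\label{eqGood}
L\le\min\{\eta^{-3},\eta^{20}k_L\},\qquad\sum_{i\in I_1:P_i\le\theta_L}P_i\le Q(\theta_L)-q_L\le\delta\alpha k_L\le2\delta Z.
\end{equation}

We first remove the pairs with $q_K<\alpha/2$. If $q_1<\alpha/2$, then $d_1\ge1/2$, so $\PP(J_1=1)\lesssim\alpha$ by \eqref{eqCost} and \eqref{eqApriori}. If $J_1\ge2$ and $q_{J_1}<\alpha/2$, then some null p-value has $Q_0(P_i)<\alpha/2$, an event of probability at most $\alpha/2$. By \eqref{eqCrude}, these pairs contribute $\lesssim\alpha^2$.

Now let $q_K\ge\alpha/2$. By \eqref{eqDelete} and \eqref{eqDiff}, the term of $G(K,L)$ with index $v$ is at most
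\begin{equation}\label{eqStep}
\Lambda^2p(K,L)\,\rho_v\sum_jw_{j,v-1}(F_{jL}-t_{v-1})_+\ \le\ \Lambda^2p(K,L)\,\rho_vu.
\end{equation}
Call $v$ \emph{low} if $k_{v-1}\le(1-\eta)k_L$, and \emph{high} otherwise.

Let $v$ be low. The interval $[t_{v-1},\theta_L]$ contains $s(\theta_L)-s(\theta_{v-1})\ge\eta k_L-L\ge\eta k_L/2$ alternative p-values. So \eqref{eqGood} gives $t_{v-1}\le2\delta\alpha/\eta$, and therefore $w_{j,v-1}\le t_{v-1}/q_K\le4\eta^{12}$ for $j\ne0$. Put $t=t_{v-1}+\alpha\eta$. By \eqref{eqGood}, at most $2\delta Z/(\alpha\eta)=2\eta^{-11}$ alternative p-values lie in $(t,\theta_L]$. In a realization that links $K$ and $L$, at most $L$ null p-values do. Hence \eqref{eqBudget} gives $Y_L(t)\lesssim\alpha\eta^{-11}$, which also holds trivially if $t>\theta_L$. Thus
\[
\sum_jw_{j,v-1}(F_{jL}-t_{v-1})_+\le\alpha\eta+4\eta^{12}Y_L(t)\lesssim\alpha\eta.
\]
By \eqref{eqStep}, the low indices contribute $\lesssim\alpha\eta$ in total.

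For the high indices we may assume $\theta_L>\theta_K$, since otherwise $G(K,L)=0$. Let $v^*$ be the first index with $\theta_{v^*}>\theta_K$. Then $\rho_v=0$ for $K<v<v^*$. If $v>v^*$ is high, then $\theta_{v-1}\in[t_K,\theta_L]$, and \eqref{eqBudget} and \eqref{eqGood} give
\[
q_{v-1}\ge\alpha s(\theta_{v-1})-\delta\alpha k_L\ge\alpha(k_{v-1}-L-\delta k_L)\ge(1-2\eta)\alpha k_L\ge(1-2\eta)q_L.
\]
So the sum of $\rho_v$ over these $v$ is at most $-\log(1-2\eta)$. By \eqref{eqStep}, they contribute $\lesssim\alpha\eta$ in total.

It remains to treat $v^*$ when it is high. Since $\theta_{v^*-1}=\theta_K$, we have $w_{j,v^*-1}=w_{jK}$ and $k_K\ge k_{v^*-1}-L\ge(1-2\eta)k_L$. So
$\rho_{v^*}\le1-q_K/(\alpha k_L)\le d_K+2\eta$.
By \eqref{eqDelete} and \eqref{eqDiff}, the sum of these terms over all pairs is at most
\[
\Lambda u\sum_{K<L}(d_K+2\eta)\sum_jw_{jK}\,p_j(K,L)\le\Lambda u\,\mathcal C+2\Lambda^2u\eta\lesssim\alpha\eta.
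\]

\medskip
\textbf{Case 5}: $L=2$ and $q_2\le2\eta$. Then $K=1$. We may assume that some $\Delta_{i2}$ is positive, so that $t_1\le q_2\le2\eta$. Write $p=\PP(J_2=2)$ and $p_{ij}=\PP(J_2^{ij}=2)=p_{ij}(1,2)$. We claim that
\begin{equation}\label{eqClose}
0\le p_{ij}-p\lesssim\eta.
\end{equation}
Clearly $J_2=2$ implies $J_2^{ij}=2$. Suppose $J_2^{ij}=2<J_2$, and let $L'=J_4^{ij}\ge J_2$. Then $J_1^{ij}=1$, the pair $(1,L')$ is linked, and $\min\{P_i,P_j\}\le\theta_{L'}$. If $q_{L'}\le Z$, Lemma~\ref{lmTravel} gives $\theta_{L'}\le t_1+u\le3\eta$, and $\PP(\min\{P_i,P_j\}\le3\eta)\le6\eta$. If $q_{L'}>Z$, then $J_1^{ij}<a\le J_4^{ij}$ for the first index $a$ with $q_a>Z$. This has probability $\lesssim\eta$ by Lemma~\ref{lmAnti}. So \eqref{eqClose} holds.

Let
\[
\Gamma=\sum_{i\ne j}\Delta_{i2}w_{j1}(F_{j2}-F_{i2})=\frac{\sum_iF_{i1}F_{i2}}{\hat q_1}-\frac{\sum_iF_{i2}^2}{\hat q_2}.
\]
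The pair $(1,2)$ is linked, by the realization in which all null p-values are $1$. So the positive terms of the double sum add up to at most $u$. Applying the upper bound in \eqref{eqClose} to these terms and the lower bound to the negative ones, we get $G(1,2)-p\Gamma\lesssim\alpha\eta$. By \eqref{eqCost}, \eqref{eqLoo} and \eqref{eqClose},
\[
c_1\ge pd_1,\qquad c_2\ge pd_2\,\frac{q_2^2-\sum_iF_{i2}^2}{\hat q_2}.
\]
Further,
\[
\frac{\sum_iF_{i1}F_{i2}}{\hat q_1}\le\frac{\sum_iF_{i1}F_{i2}}{\alpha k_1}+d_1,\qquad
\frac{(1-d_2)\sum_iF_{i2}^2+d_2q_2^2}{\hat q_2}\ge\frac{\sum_iF_{i2}^2}{\alpha k_2}+d_2q_2-\eps.
\]
The first inequality is trivial if $q_1=0$, and otherwise follows from $1/q_1-1/(\alpha k_1)=d_1/q_1$. The second holds because its numerator is at most $q_2^2$, so that replacing $\hat q_2$ by $q_2$ changes the ratio by at most $\eps$. With Lemma~\ref{lmTwelve}, these inequalities give
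\[
p\Gamma-c_1-c_2\le p\Big[\sum_iF_{i2}\Big(\frac{F_{i1}}{\alpha k_1}-\frac{F_{i2}}{\alpha k_2}\Big)-d_2q_2+\eps\Big]\le\frac\alpha{12}+\eps.
\]
Hence $G(1,2)-\mathcal C-\alpha/12\lesssim\alpha\eta$.

\medskip
The five cases cover all pairs. The first four contribute $\lesssim\alpha\eta$ to $G$, and the cost has been subtracted only in the fifth. So \eqref{eqGoal} holds, and the proof is complete.

\subsection{Proof of Theorem~\ref{thmAdaptive}}

The two-sided binomial test of success probability $1/2$ has support $\{1/8,5/8,1\}$ when the total count is $4$, and $\{1/4,1\}$ when it is $3$. Take one true null hypothesis with total count $4$, and $m-1$ false ones with total count $3$ and success probability $\vartheta$. Let $\Omega_0$ be the event that every p-value takes its smallest value. Then $\PP(\Omega_0)\to1/8$ as $\vartheta\to1$. On $\Omega_0$, if $m\ge3$,
\[
Q(P_{(1)})=\frac18,\qquad\frac{Q(P_{(k)})}{k}\ge\frac14-\frac1{8m}>\frac15\quad\text{for }k\ge2.
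\]
So on $\Omega_0$ the BHH procedure at any level in $[1/8,1/5]$ rejects the true null hypothesis and nothing else. By Lemma~\ref{lmForms} below, this holds for both forms of the procedure.

Let $m=\lceil1/(4\alpha)\rceil$, so that $m\ge5$ and $\alpha m\in[1/4,3/10]$. The guiding values lie in $[3/8,1/2]$, and on $\Omega_0$ all indicators in \eqref{eqEst} vanish. Hence $m\hat\pi_0^G\in[8/5,2]$ and $\alpha/\hat\pi_0^G\in[1/8,3/16]$. If instead $m=\lceil1/(8\alpha)\rceil\ge3$, then $\alpha/\pi_0=\alpha m\in[1/8,7/40]$. In both cases $\FDR\ge\PP(\Omega_0)$, which exceeds $c$ when $\vartheta$ is close to $1$.

\section{Two forms of the BHH procedure}\label{appForms}

The recursion of \cite{CDH2018} gives $P_{\langle m\rangle}=P_{(m)}$ and
\[
P_{\langle k\rangle}=\min\Big\{\frac{Q(P_{(k)})}{k},\ \min_{j>k}\frac{mP_{(j)}}{j}\Big\}\qquad\text{for }k<m.
\]
It rejects the hypotheses with the $R'$ smallest p-values, where $R'=\max\{k:P_{\langle k\rangle}\le\alpha\}$.

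\begin{lemma}\label{lmForms}
Let $R$ be given by \eqref{eqBHH} with $\lambda=1$. Then $R'\le R$, and $R'=R$ whenever $R<m$.
\end{lemma}

\begin{proof}
Since $Q(t)\le mt$, the inequality $P_{\langle k\rangle}\le\alpha$ implies $Q(P_{(j)})\le\alpha j$ for some $j\ge k$. So $R'\le R$. If $1\le R<m$, then $P_{\langle R\rangle}\le Q(P_{(R)})/R\le\alpha$.
\end{proof}

\cite{CDH2018} argued that the earlier counterexamples concern forms of the procedure that differ from theirs. In the example of Appendix~\ref{appLower} we always have $R<m$, so the recursive form is not exactly conservative either. The upper bound of Theorem~\ref{thmMain} applies to the recursive form when $Q(\lambda)>\alpha m$ and some p-value exceeds $\lambda$ almost surely, for instance when one test has support $\{1\}$.

\end{document}
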